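# ROUNDS OF FEEDBACK AND THE INVERSE-SQUARE COST OF BATCHING PAIRED-ONLY AUDITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A paired-only audit tests one binary response rule against another from $N$ responses, each flipped independently with probability $\eta$, while seeing only XORs of responses. Its optimal policy is known and uses feedback after every acquisition. We determine how far this feedback can be reduced, for fixed and known $\eta\in(0,1/2)$ and for caps that must hold on every outcome. With a fixed number $r$ of rounds, the optimal error exponent is the value of an explicit convex program and lies strictly below the fully adaptive exponent. When $r\to\infty$ and $r=o(\sqrt N)$, the optimal risk exceeds the fully adaptive risk by the factor $\exp\{(K+o(1))N/r^2\}$, with $K$ in closed form. The same law holds, with a smaller constant, when feedback is immediate but the query type may change only $r$ times. Order $\sqrt N$ rounds, or changes of type, are necessary and sufficient for risk within a constant factor of the optimum. A single policy that has this guarantee at every horizon needs order $N$.

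## 1 INTRODUCTION

An audit that keeps only differences between responses has two things to learn: what the informative query returns, and how its hidden reference response is oriented. Anonymous (2027) solves this problem at two extremes. A design fixed in advance has error exponent $\beta/2$, where $\beta=\log\cosh c$ and $c=\frac12\log\frac{1-\eta}{\eta}$. The best adaptive policy always queries the less certain of two latent bits, and its exponent is $E=\beta-\log\cosh(c/3)$. That policy waits for each answer and may change the query type on the order of $N$ times. Evaluations, however, are often submitted in batches, and changing the experimental condition can be expensive.

An informal picture shows where batching hurts. In a typical error of the adaptive policy, confidence in both bits grows unusually slowly for two thirds of the budget. Confidence in one bit then collapses during the last third. An auditor who commits to a batch near time $2N/3$ cannot know which bit will collapse, so it wastes part of the batch on the other. At other times, some waste is affordable. Can finitely many well-placed batches attain the adaptive exponent? If not, how many are needed?

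We optimize over batch lengths, batch contents and pairing graphs, all of which may depend on earlier differences. Theorem 2 gives the exact exponent for every fixed number of rounds. Theorem 3 gives the cost of a growing number $r=o(\sqrt N)$:
$$
\log\frac{\text{optimal risk with } r\text{ rounds}}{\text{optimal adaptive risk}}
=\left(\frac{2\pi^2E^2}{27\sinh^2(c/3)}+o(1)\right)\frac{N}{r^2}.
$$
It also gives the sharp constant when changes of query type are limited instead. In both cases the ratio stays bounded exactly when $r=\Omega(\sqrt N)$. This saving requires knowledge of the horizon: Corollary 6 shows that an anytime policy cannot improve on the linear count.

The model, its reduction to two bits, and the exponent $E$ come from earlier work. The new results concern limited adaptation. Section 7 compares them with other batched and switching problems.

## 2 A FIXED BUDGET AND TWO LIMITS ON ADAPTATION

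Under hypothesis $\theta\in\{0,1\}$, a *control* returns $0$ and an *informative query* returns $\theta$. Each of the $N$ responses $X_v$ is flipped independently with probability $\eta$. The auditor may see any differences $X_v\oplus X_{v'}$, and its actions depend only on these and on independent randomness. Risk is the larger of the two error probabilities.

**Rounds and switches.** In a *round*, the auditor chooses how many queries of each type to make, and sees the new differences only when the round ends. A *switch* is a pair of consecutive acquisitions of different types. A *run* is a maximal stretch without a switch.

Let $R^{\rm rd}_r(N)$ be the optimal risk with at most $r$ rounds. Let $R^{\rm sw}_r(N)$ be the optimal risk with immediate feedback and at most $r$ switches, and let $R_{\rm ad}(N)$ be the unrestricted optimum. Caps hold on every outcome. Policies may use $N$ and $\eta$.

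Throughout, $\eta\in(0,1/2)$ is fixed, and implicit constants may depend on it. Put $\ell(\lambda)=\log\cosh\lambda$ and
$$
\beta=\ell(c),\quad \mu=c/3,\quad E=\beta-\ell(\mu),\quad u=\tanh\mu,\quad \sigma^2=1-u^2,\quad \kappa=\frac{27u^2}{8\sigma^2}.
$$
We use one quantitative result of Anonymous (2027). Its Theorem 3, its identity (7) and the coefficient estimate in its Section 5 give
$$
R_{\rm ad}(N)\gtrsim e^{-EN}. \tag{1}
$$

**Two latent bits.** We recall the reduction from that paper. Every difference is the XOR of two values $X_v\oplus X_1$, so we may release exactly these. Let $U$ be the noise in $X_1$ and put $V=\theta\oplus U$. A later query of the same type as the first reports $U$ through fresh noise, and the other type reports $V$. We take the first query to be a control, since the other choice only exchanges names.

The task is thus to find $U\oplus V$ from $n=N-1$ noisy queries. The reference joins the first round and adds at most one switch. Risk lies between $2\eta$ and $4$ times the average error over the four values of $(U,V)$. Our statements are insensitive to constant factors, so we give $(U,V)$ the uniform prior and call the resulting law $P$.

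Let $A_t$ and $B_t$ count zeros minus ones among the control and informative differences after $t$ steps. Both start at zero. Write $\Sigma_t=|A_t|+|B_t|$. The history $\mathcal F_t$ includes the policy's random seed. Let $Q$ make every difference a fair coin. On $\mathcal F_t$,
$$
\frac{dP}{dQ}=\cosh(cA_t)\cosh(cB_t)\,e^{-\beta t}. \tag{2}
$$
The bits are independent under the posterior. A bit with counter $b$ has posterior error $q(b)=e^{-c|b|}/(2\cosh cb)$. The posterior error of the parity lies between $\max\{q(A_n),q(B_n)\}$ and $q(A_n)+q(B_n)$.

For $\nu\ge0$, put $\Theta_t(\nu)=e^{\nu\Sigma_t-t\ell(\nu)}$. The $Q$-martingale $\cosh(\nu A_t)\cosh(\nu B_t)e^{-t\ell(\nu)}$ lies between $\Theta_t(\nu)/4$ and $\Theta_t(\nu)$. Hence, for stopping times $\tau\le\tau'\le n$,
$$
\mathbb E_Q[\Theta_{\tau'}(\nu)\mid\mathcal F_\tau]\le4\,\Theta_\tau(\nu). \tag{3}
$$

**Charging each query to the other bit.** Let $S_m$ be a sum of $m$ independent fair signs, and define
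$$
\omega_m(b)=\Pr(S_m=b),\qquad G_m(b)=\mathbb E\,e^{-c|b+S_m|},
$$
$$
Y_t^+=\cosh(cA_t)\,G_{n-t}(B_t),\qquad
C_t^+=\mathbf 1_{\{\text{step }t+1\text{ is a control}\}}\cosh(cA_t)\,\omega_{n-t-1}(B_t).
$$
Define $Y^-_t$ and $C^-_t$ by exchanging the two types. We call $C_t^\pm$ the *charges*, and we put
$$
W=e^{-n\ell(\mu)}\,\mathbb E_Q[Y_n^++Y_n^-].
$$

**Lemma 1** (What a query displaces)**.** *With its best terminal test, a policy has risk within constant factors of $e^{-En}W$. The processes $Y^\pm$ are $Q$-submartingales, and*
$$
\mathbb E_QY_n^\pm=G_n(0)+\sinh c\sum_{t<n}\mathbb E_QC_t^\pm. \tag{4}
$$

*Proof.* By (2), $\mathbb E_Pq(B_n)=\frac12e^{-\beta n}\mathbb E_QY_n^+$, and likewise for $A_n$. This proves the first claim. The average of $e^{-c|x\pm1|}$ is $e^{-c|x|}\cosh c$ for integers $x\ne0$, and $\cosh c-\sinh c$ for $x=0$. Therefore
$$
G_{m+1}(b)=G_m(b)\cosh c-\omega_m(b)\sinh c.
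$$
An informative step preserves the conditional mean of $Y^+$. After a control, that mean is $\cosh c\,\cosh(cA_t)G_{n-t-1}(B_t)=Y_t^++C_t^+\sinh c$. Summing proves (4). □

The order of queries inside a round does not affect the final counters. We may therefore put controls first when evaluating $Y_n^+$, and informative queries first when evaluating $Y_n^-$.

## 3 THE EXACT EXPONENT WITH FINITELY MANY ROUNDS

For $|v|\le1$ and $b,m\ge0$, define
$$
I(v)=\sup_\lambda\{\lambda v-\ell(\lambda)\},\qquad D(v)=\beta-cv+I(v),
$$
$$
g(b,m)=\max_{0\le\lambda\le c}\{(c+\lambda)b+m(\beta-\ell(\lambda))\}.
$$
Here $D(v)\ge0$ is the relative entropy of a sign with mean $v$ from a sign with mean $\tanh c$. The function $g$ is convex, homogeneous and nondecreasing in each argument, and it is $\beta$-Lipschitz in $m$.

A bit with counter $b$ and $m$ further observations has Bayes error $\operatorname{err}(b,m)=G_m(b)e^{-\beta m}/(2\cosh cb)$. It satisfies
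$$
(m+1)^{-1}e^{-g(|b|,m)}\lesssim\operatorname{err}(b,m)\le e^{-g(|b|,m)}. \tag{5}
$$
To see this, take $b\ge0$. The upper bound uses $e^{-c|x|}\le e^{-\lambda x}$. For the lower bound, keep only the attainable value $k$ of $-S_m$ nearest to $\min\{b,m\tanh c\}$, and use $\omega_m(k)\ge e^{-mI(k/m)}/(m+1)$.

**Theorem 2** (Fixed number of rounds)**.** *For every $r\ge1$, $-\frac1N\log R^{\rm rd}_r(N)$ converges to the value of the convex program*
$$
E_r=\min\ \max_{1\le j\le r}\left\{\sum_{k<j}h_kD\!\left(\frac{x_k-x_{k-1}}{h_k}\right)+g\!\left(\frac{x_{j-1}}2,\ 1-\frac{t_{j-1}+t_j}2\right)\right\}. \tag{6}
$$
*Here $h_k=t_k-t_{k-1}$. The minimum is over $0=t_0\le\dots\le t_r=1$ and $x_1,\dots,x_{r-1}\ge0$, with $x_0=0$ and $|x_k-x_{k-1}|\le h_k$. Terms with $h_k=0$ vanish.*

**Why no policy does better.** Fix a feasible point and a policy. Since we bound Bayes risk, we may take the policy to be deterministic, and we pad it to $r$ rounds. Place the signs for each query type on a tape in advance.

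After round $r$, one tape has been read at least $n/2$ times. Let $j$ be the first round after which some tape has been read at least $nt_j/2$ times. The event that this happens at a given $j$, for a given tape, is determined by the two prefixes of length $\lfloor nt_{j-1}/2\rfloor$. Indeed, the earlier rounds read nothing else, and they determine the contents of round $j$.

Consider an auxiliary law with independent tape entries. For $k<r$, the entries between positions $nt_{k-1}/2$ and $nt_k/2$ have mean $v_k=(x_k-x_{k-1})/h_k$; later entries are fair. One of the $2r$ events above has auxiliary probability at least $1/(2r)$. By symmetry, suppose that it concerns the control tape and round $j$.

With auxiliary probability $1-o(1)$, the informative prefix sums to $nx_{j-1}/2+o(n)$, and the two prefixes have log likelihood ratio $n\sum_{k<j}h_kD(v_k)+o(n)$ against $U=V=0$. The prefixes that lie in the event and have both properties therefore have $P$-probability at least
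$$
\exp\Big\{-n\sum_{k<j}h_kD(v_k)-o(n)\Big\}.
$$
On this event, the policy never reads more than $n(1-t_j/2)$ informative entries. Reveal all of these, together with $U$ and the control tape. By (5), the conditional error for $V$ is still at least
$$
\exp\{-n\,g(x_{j-1}/2,\,1-(t_{j-1}+t_j)/2)-o(n)\}.
$$
Multiplying the two bounds and choosing an optimal feasible point gives $R_r^{\rm rd}(N)\ge e^{-nE_r-o(n)}$.

**Why the largest safe batch attains the bound.** Fix $F<E_r$. Taking $t_1=1$ and all $x_k=0$ shows that $E_r\le\beta$. The policy keeps a score $Z$, initially zero. If a round queries a bit $h$ times and changes the magnitude of its counter by $\Delta$, that bit adds $hD(\Delta/h)$ to $Z$.

With $m$ queries remaining, let $m^+$ and $m^-$ be the least nonnegative integers such that
$$
Z+g(|A|,m^+)\ge Fn,\qquad Z+g(|B|,m^-)\ge Fn.
$$
If $m^++m^-\le m$, spend the remaining budget in a final round with at least $m^+$ controls and $m^-$ informative queries. Otherwise take $m-m^-$ controls and $m-m^+$ informative queries.

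This is feasible provided $m^\pm\le m$, which holds initially because $g(0,n)=\beta n$. The inequality $I(v)+\lambda v+\ell(\lambda)\ge0$ gives
$$
hD(\Delta/h)+g(b+\Delta,m'-h)\ge g(b,m')\qquad(h\le m').
$$
After a nonfinal round with $h^+$ controls and $h^-$ informative queries, exactly $m^+-h^+=m^--h^-$ queries remain. Applying the inequality to each bit, and using $D\ge0$ for the other bit, shows that feasibility persists.

Suppose that the first $r$ rounds are all nonfinal. In each of them $m^\pm\ge1$, so minimality makes both defining sums at most $Fn+\beta$. Let $nt_j$ and $nx_j$ be the time and the value of $\Sigma$ after round $j$. In that round,
$$
\tfrac12(m^++m^-)=n\big(1-\tfrac12(t_{j-1}+t_j)\big).
$$
Average the two defining sums and use convexity of $g$ and $D$. The $j$th expression in (6) is then at most $F+\beta/n$. Raising $t_r$ to $1$ increases none of these expressions. For large $n$ this contradicts $F<E_r$, so the policy ends within $r$ rounds.

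Finally, (2) shows that a given change $\Delta$ of one magnitude in $h$ queries has conditional probability at most $4e^{-hD(\Delta/h)}$. A history of magnitudes before the final round therefore has probability at most $16^re^{-Z}$. By (5), its conditional error is at most $2e^{Z-Fn}$. There are at most $r(n+1)^{2r}$ such histories. Summing and letting $F\uparrow E_r$ proves the theorem. □

## 4 THE INVERSE-SQUARE LAW

The preceding argument loses a factor $n^{O(r)}$, and it does not show how $E_r$ approaches $E$. Lemma 1 allows a finer comparison.

**Theorem 3** (Cost of limited adaptation)**.** *Fix $0<\eta<1/2$ and put*
$$
K_{\rm rd}=\frac{2\pi^2E^2}{27\sinh^2\mu},\qquad K_{\rm sw}=\frac{8\pi^2\mu^2}{27\cosh^2\mu}.
$$
*For $j\in\{{\rm rd},{\rm sw}\}$, the following hold.*

1. *If $r\to\infty$ and $N/r^2\to\infty$, then*
$$
\log\frac{R_r^j(N)}{R_{\rm ad}(N)}=(K_j+o(1))\frac N{r^2}.
$$
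2. *For caps $r_N\ge1$, the ratio $R^j_{r_N}(N)/R_{\rm ad}(N)$ is bounded if and only if $\liminf r_N/\sqrt N>0$.*

This section proves the lower bounds, and Section 5 completes the proof. A *block* will mean a round when $j={\rm rd}$ and a run when $j={\rm sw}$. Put
$$
\alpha=2\mu u,\qquad \gamma_{\rm rd}=E,\qquad \gamma_{\rm sw}=\alpha .
$$
Then $K_j=\pi^2\gamma_j^2/(4\kappa)$, and strict convexity of $\ell$ gives $E>\alpha$.

Let $M$ be the law under which all counter increments are independent signs with mean $u$. It does not depend on the horizon. We write $o_M(w)$ for a quantity whose ratio to $w$ tends to zero in $M$-probability.

**Lemma 4** (Blocks must be short near $2n/3$)**.** *Let $L\to\infty$ with $L=o(n)$, and put $w=\sqrt{nL}$. Fix $a<a'$ and $\varepsilon>0$, and let $x=\max\{|a|,|a'|\}$. Let $\mathcal J$ be the time interval from $\lfloor 2n/3+aw\rfloor$ to $\lfloor 2n/3+a'w\rfloor$. For any sequence of policies with $W\le e^L$, the number of blocks meeting $\mathcal J$ is at least*
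$$
(1-\varepsilon)\,\frac{\gamma_j\,(a'-a)}{2(1+\kappa x^2)}\sqrt{\frac nL}
$$
*with $M$-probability tending to one.*

*Proof.* **Charges under the tilted law.** Put $d_t=2\mu(A_t-B_t)$. Let $p_m(b)$ be the probability that a walk with mean step $u$ is at $b$ after either $m-1$ or $m$ steps. If $m\to\infty$ and $b-um=o(m)$, Stirling's formula gives
$$
p_m(b)=m^{-1/2}\exp\left\{-(1+o(1))\frac{(b-um)^2}{2\sigma^2m}+O(1)\right\}. \tag{7}
$$

The proof of (4) also applies to $\cosh(cA_t)G_{n+1-t}(B_t)$, whose terminal value is at most $Y_n^+\cosh c$. Adding the two identities shows that the charges still bound $\mathbb E_QY_n^+$ from below, up to a constant, when $\omega_{n-t-1}$ is replaced by $\omega_{n-t-1}+\omega_{n-t}$. Now use
$$
\frac{dQ}{dM}\Big|_{\mathcal F_t}=e^{t\ell(\mu)-\mu(A_t+B_t)},\qquad
\omega_{m-1}(b)+\omega_m(b)\asymp e^{m\ell(\mu)-\mu b}p_m(b),
$$
and $\cosh(cA)\ge e^{3\mu A}/2$. Together with the symmetric calculation, this gives
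$$
W\gtrsim\mathbb E_M\sum_{\substack{t:\ \text{step }t+1\\ \text{is a control}}}e^{d_t}p_{n-t}(B_t),
\qquad
W\gtrsim\mathbb E_M\sum_{\substack{t:\ \text{step }t+1\\ \text{is informative}}}e^{-d_t}p_{n-t}(A_t). \tag{8}
$$

**The counters stay close together.** Fix an order of queries within each round, and fix $\rho>0$. Let $\tau$ be the first time in $\mathcal J$, if any, at which $A_\tau-B_\tau\ge\rho w$ and $|A_\tau+B_\tau-u\tau|\le w$. Put $b=\lfloor(A_\tau+B_\tau-\rho w)/2\rfloor$, so that $b\ge B_\tau$.

The function $k\mapsto e^{-ck}G_m(k)$ is nonincreasing, and $G_m\ge e^{-c}(\omega_{m-1}+\omega_m)$. Hence
$$
e^{-n\ell(\mu)}\,Y_\tau^+\,\frac{dQ}{dM}\Big|_{\mathcal F_\tau}
\gtrsim e^{2\mu(A_\tau+B_\tau-2b)}p_{n-\tau}(b)
\ge n^{-1/2}e^{2\mu\rho w-O(L)}.
$$
The last step uses (7) and $b-u(n-\tau)=O(w)$. Since $W\le e^L$ and $w\gg L+\log n$, optional stopping for $Y^+$ shows that $\tau$ exists with $M$-probability $o(1)$. The same holds with the counters exchanged.

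Kolmogorov's inequality gives $\max_t|A_t+B_t-ut|=o_M(w)$. Consequently there are numbers $\rho_n\to0$ such that, with probability tending to one,
$$
|A_t-ut/2|+|B_t-ut/2|\le\rho_nw \tag{9}
$$
for every $t\in\mathcal J$.

**Costly pieces occupy little time.** Put $H=\lceil L\min\{L,(n/L)^{1/4}\}\rceil$. Then $L\ll H\ll w$ and $\log H=o(L)$. Cut the blocks at the endpoints of $\mathcal J$ and at all multiples of $H$. This divides $\mathcal J$ into *pieces* and adds only $o(w/L)$ cuts. The endpoints of pieces are stopping times. A piece of a round is itself a round, so we may reorder its queries when applying (8).

Call a piece *regular* if (9) holds at its start. Let $b$ be either starting counter of a regular piece, and let $t$ be any time in that piece. Then
$$
b-u(n-t)=\tfrac32u(t-2n/3)+o(w),\qquad n-t=(1/3+o(1))n.
$$
By (7),
$$
p_{n-t}(b)\ge n^{-1/2}e^{-(\kappa x^2+o(1))L}. \tag{10}
$$

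Consider a piece with $h^+$ controls and $h^-$ informative queries, which takes $d_t$ from $d$ to $d'$. Put $h=h^++h^-$ and $\Lambda=(1+\kappa x^2+\varepsilon)L$. Call the piece *costly* if, for at least one choice of sign, $h^\pm\ge1$ and
$$
\pm d+Eh^\pm>\Lambda\quad\text{(rounds)},\qquad\qquad \pm d'>\Lambda\quad\text{(runs)}.
$$

Take a regular piece that is costly with sign $+$. For rounds, put its controls first. Under $M$, each control multiplies the conditional mean of $e^{d_t}$ by $\cosh(3\mu)/\cosh\mu=e^E$, while $B_t$ stays fixed. By (10), the last control contributes at least
$$
n^{-1/2}e^{(1+\varepsilon-o(1))L}
$$
to the first sum in (8), in conditional mean. For runs, the last step contributes this amount pathwise. The sign $-$ is symmetric.

Since $W\le e^L$, regular costly pieces have expected total length at most $H\sqrt n\,e^{-(\varepsilon-o(1))L}=o(w)$. By (9), all costly pieces together have length $o_M(w)$.

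**The other pieces are short on average.** Write $d'=d+\alpha(h^+-h^-)+\xi$, and let $\Phi(d)=\max\{|d|-\Lambda,0\}$. We claim that every piece that is not costly satisfies
$$
h\le\frac{2\Lambda}{\gamma_j}+\frac{\Phi(d)-\Phi(d')+2|\xi|}{\alpha}. \tag{11}
$$

If both types occur, the piece belongs to a round. Adding its two inequalities gives $Eh\le2\Lambda$. Because $\alpha<E$, they also give $|d'-\xi|\le\Lambda$. Thus $\Phi(d')\le|\xi|$, and (11) follows.

Otherwise suppose, by symmetry, that the piece is purely informative. In both models,
$$
\gamma_jh\le\Lambda+d+|\xi|,\qquad d'\ge-\Lambda-|\xi|.
$$
If $d'\le\Lambda$, then $\Phi(d')\le|\xi|$, and (11) follows from $d\le\Lambda+\Phi(d)$ and $\gamma_j\ge\alpha$. If $d'>\Lambda$, then $\alpha h=d-d'+\xi\le\Phi(d)-\Phi(d')+|\xi|$. This proves the claim.

The variables $\xi$ are successive increments of an $M$-martingale with bounded steps, so $\mathbb E_M\sum\xi^2=O(w)$. Let $k$ be the number of pieces. From $2|\xi|\le\sqrt L+\xi^2/\sqrt L$ we get $2\sum|\xi|\le k\sqrt L+o_M(w)$.

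Now sum (11). On a costly piece, $\Phi$ changes by at most $2\mu h$. At the start of $\mathcal J$, it is $o_M(w)$ by (9). Telescoping therefore gives
$$
(a'-a)w\le k\left(\frac{2\Lambda}{\gamma_j}+\frac{\sqrt L}{\alpha}\right)+o_M(w).
$$
Solving for $k$ and removing the $o(w/L)$ added cuts proves the lemma. □

Apply Lemma 4 to each part of a finite partition of $[-x_0,x_0]$ and add the counts. Overlaps at the boundaries contribute only $O(1)$. As the mesh and $\varepsilon$ decrease and $x_0$ grows, the Riemann sums approach
$$
\int_{\mathbb R}\frac{dx}{1+\kappa x^2}=\frac{\pi}{\sqrt\kappa}.
$$
Hence, whenever $L\to\infty$ and $L=o(n)$,
$$
W\le e^L\quad\Longrightarrow\quad\text{some outcome has at least }(1-o(1))\sqrt{K_jn/L}\text{ blocks}. \tag{12}
$$

## 5 A POLICY THAT MEETS THE BOUND

**Proposition 5** (Matching policies)**.** *There is a constant $C$ with the following property. For every sufficiently small $\varepsilon>0$, there is $C_\varepsilon$ such that, for all large $n$, all $L\ge1$ and each $j\in\{{\rm rd},{\rm sw}\}$, some policy has $W\le C_\varepsilon e^L$ and uses at most*
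$$
C_\varepsilon+(1+C\varepsilon)\sqrt{K_jn/L}
$$
*blocks on every outcome.*

We prove the case of rounds here. Appendix A treats switches. Put $t_\pm=\lfloor(2/3\pm\varepsilon)n\rfloor$, and let $C_1$ be a large constant that depends only on $\eta$.

**Table 1:** The batched protocol. Round lengths are shortened when necessary to end at $t_-$, $t_+$ and $n$.

| Stage | Operation |
|---|---|
| Outer rounds | Before $t_-$ and after $t_+$, use rounds of length $\lceil\varepsilon^3n\rceil$. |
| Locate | At time $t_-$, compute $T_0=2n/3-(\Sigma_{t_-}-ut_-)/(3u)$. Let $T$ be the nearest point of $[t_-,t_+]$. |
| Inner rounds | A round starting at $t\in[t_-,t_+)$ has length $\lceil f(t)\rceil$, where $f(t)=\frac{2(1-C_1\varepsilon)}{E}\big(L+\kappa(t-T)^2/n\big)$. |
| Allocate | In a round of length $h$, the number $h^+$ of controls is the integer in $[0,h]$ nearest to $h/2-2\mu(\lvert A\rvert-\lvert B\rvert)/E$. |
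| Decide | Output $1$ if $AB<0$ and $0$ if $AB>0$. Break ties with a fair coin. |

**The charge of one round.** Consider a round of length $h$ starting at time $t$. By symmetry, it suffices to bound its control charges, so assume $h^+\ge1$. The allocation rule then gives
$$
2\mu(|A_t|-|B_t|)+Eh^+\le E(h+1)/2. \tag{13}
$$
Uniformly for $\lambda\in[\mu/2,3\mu/2]$, exponential tilting and the bound on the largest binomial probability give
$$
\omega_m(b)\lesssim(m+1)^{-1/2}e^{m\ell(\lambda)-\lambda|b|}. \tag{14}
$$
Put the controls first. Each multiplies the $Q$-mean of $\cosh(cA)$ by $e^\beta$. Summing a geometric series bounds their total conditional mean charge by a constant times
$$
(n-t-h+1)^{-1/2}\exp\{c|A_t|-\lambda|B_t|+(\beta-\ell(\lambda))h^++(n-t)\ell(\lambda)\}.
$$

Write $\lambda=\mu+2y$ with $|y|\le\mu/4$. Then
$$
c|A_t|-\lambda|B_t|=(\mu-y)\Sigma_t+(2\mu+y)(|A_t|-|B_t|).
$$
Multiplying (13) by $1+y/(2\mu)$ shows that the exponent is at most
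$$
(\mu-y)\Sigma_t+(n-t)\ell(\mu+2y)+(E/2+O(|y|))h+O(1).
$$

Let $\tau\in\{0,t_-\}$ be a time at which $t$, $h$ and $y$ are already determined. Apply (3) with $\nu=\mu-y$ and expand $\ell$ around $\mu$. Given $\mathcal F_\tau$, the contribution of the round to $W$ is at most a constant times
$$
\frac{\Theta_\tau(\mu)}{\sqrt{n-t-h+1}}\exp\Big\{\big(\tfrac E2+O(|y|)\big)h-y\big[\Sigma_\tau-u\tau+u(3t-2n)\big]+\big(\tfrac{\sigma^2}2+O(|y|)\big)y^2\big[t-\tau+4(n-t)\big]\Big\}. \tag{15}
$$

**Why the outer rounds are negligible.** Take $\tau=0$ and $y=\pm u\varepsilon/2$, with the sign of $3t-2n$. Since $|3t-2n|\ge3\varepsilon n-3$, the exponent in (15) is at most
$$
-u^2\varepsilon^2n+O(\varepsilon^3n)+O(1).
$$
There are $O(\varepsilon^{-3})$ outer rounds. For small $\varepsilon$, their total contribution tends to zero. So does that of the term $G_n(0)\le1$ in (4).

**Why the inner rounds contribute $O(e^L)$.** Take $\tau=t_-$. The first square bracket in (15) is $3u(t-T_0)$, and the second is $(4/3+O(\varepsilon))n$. Choose
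$$
y=\frac{9u(t-T)}{4\sigma^2n}=O(\varepsilon).
$$
The definition of $T$ gives $(t-T)(t-T_0)\ge(t-T)^2$. The last two terms of the exponent therefore total at most $-(1-O(\varepsilon))\kappa(t-T)^2/n$.

The implicit constants do not depend on $C_1$. Taking $C_1$ large makes the whole exponent at most
$$
L-\varepsilon\kappa(t-T)^2/n+O(1).
$$
The starting times are distinct integers, so their Gaussian factors sum to $O_\varepsilon(\sqrt n)$. This cancels the denominator in (15). Since $\mathbb E_Q\Theta_{t_-}(\mu)\le4$, we obtain $W\le C_\varepsilon e^L$.

**Counting the rounds.** On $[t_-,t_+]$ we have $|f'|=O(\varepsilon)$. Every inner round except possibly the last therefore contributes at least $1-O(\varepsilon)$ to the integral
$$
\int_{\mathbb R}\frac{dt}{f(t)}=\frac{\sqrt{K_{\rm rd}\,n/L}}{1-C_1\varepsilon}.
$$
Adding the outer rounds proves Proposition 5 for rounds. □

*Proof of Theorem 3.* Proposition 5 with $L=1$, together with (1), gives $R_{\rm ad}(N)\asymp e^{-EN}$. By Lemma 1, the ratio in the theorem is within constant factors of the least admissible $W$.

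For part 1, fix $\delta\in(0,1)$. By (12), no admissible policy has $\log W\le(1-\delta)K_jn/r^2$ once $r$ and $n/r^2$ are large. Proposition 5, with $L=(1+\delta)K_jn/r^2$ and $\varepsilon$ small, eventually gives an admissible policy with $\log W\le L+O(1)$.

For part 2, if $\liminf r_N/\sqrt N>0$, apply Proposition 5 with a large constant $L$. If $r_N=o(\sqrt N)$ along a subsequence, choose $L\to\infty$ with $r_N=o(\sqrt{N/L})$. Then (12) forces $W>e^L$ along that subsequence. □

**Corollary 6** (Fixed caps and unknown horizons)**.** *Fix $0<\eta<1/2$.*

1. *For every $r$, $E_r<E$. Moreover, $r^2(E-E_r)\to K_{\rm rd}$ as $r\to\infty$.*
2. *Suppose that one acquisition policy, which does not know the horizon, has risk $O(R_{\rm ad}(N))$ at every horizon $N$. Then its worst-case numbers of rounds and of switches in the first $N$ acquisitions are both $\Omega(N)$.*

*Proof.* For each $r$, use Theorem 2 to choose $N\ge r^3$ with $|E_r+\frac1N\log R_r^{\rm rd}(N)|\le r^{-3}$. Theorem 3 along these pairs gives the limit. Strict inequality for all $r$ follows because $E_r$ is nondecreasing.

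For part 2, suppose that the worst-case number $k_N$ of blocks is $o(N)$ along a subsequence. Choose $L\to\infty$ with $Lk_N=o(N)$. For large $N$, every truncation of the policy at $n\in[N/2,N-1]$ has $W\le e^L$.

By Lemma 4, the $M$-expected number of blocks starting in $[2n/3,\,2n/3+\sqrt{nL}]$ is $\Omega(\sqrt{N/L})$. This is uniform in $n$, since the lemma applies to every sequence of choices. One can select $\Omega(\sqrt{N/L})$ disjoint intervals of this form, and $M$ is the same law for all of them. Hence $k_N=\Omega(N/L)$, a contradiction. □

## 6 EXPLICIT VALUES

For one round, (6) gives $E_1=g(0,1/2)=\beta/2$, the known fixed-design exponent. For two rounds, the minimax theorem lets us minimize over $x_1$ before maximizing over $\lambda$:
$$
E_2=\min_{0\le h\le1}\max\left\{\beta\Big(1-\frac h2\Big),\ \max_{0\le\lambda\le c}\Big[h\Big(\beta-\ell\big(\tfrac{c-\lambda}2\big)\Big)+\frac{1-h}2\big(\beta-\ell(\lambda)\big)\Big]\right\}.
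$$
As $\eta\uparrow1/2$, we have $\ell(ac)/\beta\to a^2$ uniformly on $[0,1]$. After division by $\beta$, the two entries tend to $1-h/2$ and $1/(2-h)$. Thus one round, two rounds and full adaptation retain the limiting fractions
$$
\tfrac12,\qquad \tfrac1{\sqrt2},\qquad \tfrac89
$$
of the raw-record exponent $\beta$. In the same limit, $K_{\rm rd}/E\to8\pi^2/27$ and $K_{\rm sw}/E\to2\pi^2/27$.

As $\eta\downarrow0$, the two entries tend instead to $1-h/2$ and $\max\{1/2,h\}$. Hence $E_2/\beta\to2/3$ and $E_2/E\to1$, although $E_2<E$ at every positive noise rate.

**Table 2:** Rounded values of the closed forms in Theorem 3.

| Noise $\eta$ | $E$ | $K_{\rm rd}$ | $K_{\rm sw}$ |
|---|---|---|---|
| 0.1 | 0.445 | 1.034 | 0.344 |
| 0.2 | 0.197 | 0.520 | 0.148 |
| 0.3 | 0.077 | 0.217 | 0.057 |

## 7 RELATION TO THE CLOSEST WORK

**Paired-only audits and controlled sensing.** Anonymous (2027) supplies the model, the two-bit reduction and the fair measure $Q$. That paper solves the cases of one round and of unrestricted feedback. The exponent $E$ also arises in three-location sensing (Nitinawarat et al., 2013) and in zero-rate feedback coding (Berlekamp, 1964; Burnashev, 2022). Our results cover the range between the two solved cases. Corollary 6 also shows that the linear switching count of the less-certain-bit policy is of the best possible order among anytime policies with comparable risk.

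**Batched identification.** For fixed-budget best-arm identification with $k$ arms, Komiyama et al. (2022) use $B+k-1$ equal batches to retain essentially a fraction $B/(B+k-1)$ of the optimal minimax rate. This is a loss guarantee of order $1/r$, for a different and broader class of instances. For the present problem, we obtain the exact loss: it has order $1/r^2$, and the lower bound allows adaptively chosen batch lengths. Imbens et al. (2025) show that two batches can dominate uniform allocation with three or more Gaussian arms. Tuynman and Degenne (2025) bound the number of batches needed at fixed confidence.

**Regret and sequential stopping.** Adaptation is much cheaper under other criteria. Order $\log\log N$ batches attain the minimax order of regret in two-armed bandits (Perchet et al., 2016), and Simchi-Levi and Xu (2019) relate switching budgets to batches for regret. In sequential testing, switching costs can be made negligible to first order (Vaidhiyan and Sundaresan, 2015). The $\sqrt N$ threshold here concerns an exponentially small error at a fixed deadline.

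**Tools.** Lemma 1 is a controlled form of the discrete Tanaka formula. The tape coupling and the counting of histories in Section 3 are standard; see Csiszár (1998) for the method of types. The integral that produces $\pi$ is the usual passage time through a quadratic bottleneck, familiar from intermittency (Pomeau and Manneville, 1980).

## 8 INTERPRETATION AND LIMITS

For a known horizon, feedback matters most near two thirds of the budget. The policy in Table 1 places nearly all of its rounds there. Lemma 4 shows that every policy with comparable risk must use short blocks there on a class of rare outcomes. When the horizon is unknown, every time is critical for some horizon, and the saving disappears.

The results assume two hypotheses, independent flips at one fixed rate, and exact differences. Their error terms are not claimed to be uniform as $\eta$ approaches $0$ or $1/2$. The matching policies use both $\eta$ and $N$. The caps hold on every outcome, so the lower bounds do not apply to the expected number of rounds or switches under the true hypothesis. For switches, we determine the cost as the cap grows, but not the exact exponent at each fixed cap.

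## A A MATCHING POLICY FOR SWITCHES

### A.1 THE LADDER

The policy uses increasing integer levels $0=b_0<b_1<\cdots$ and alternates between the two query types. Run $i$ continues until the magnitude of its counter reaches $b_i$, or until the budget ends. During that run, the idle counter has magnitude $b_{i-1}$.

Both $b_\pm=\lfloor(1\pm\varepsilon)un/3\rfloor$ are levels. Below $b_-$ and above $b_+$, use the coarse spacing $\lceil\varepsilon^3n\rceil$. Shorten steps when necessary to land on $b_\pm$.

If level $b_-$ is reached, let $\tau_*$ be the time at which this happens. Call the history *typical* if $|\Sigma_{\tau_*}-u\tau_*|\le\varepsilon n$. Since $\Sigma_{\tau_*}=2un/3+O(\varepsilon n)$, a typical history has $\tau_*=(2/3+O(\varepsilon))n$.

After an atypical history, keep the coarse spacing between $b_-$ and $b_+$. After a typical history, let $b^*$ be the point of $[b_-,b_+]$ nearest to
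$$
b^\circ=\tfrac13\big(\Sigma_{\tau_*}+u(n-\tau_*)\big),
$$
and follow each level $b\in[b_-,b_+)$ by $b+\lceil\tilde f(b)\rceil$, where
$$
\tilde f(b)=\frac{1-C_1\varepsilon}{2\mu}\left(L+\frac{27(b-b^*)^2}{2\sigma^2n}\right).
$$

On $[b_-,b_+]$ we have $|\tilde f'|=O(\varepsilon)$, and
$$
\int_{\mathbb R}\frac{db}{\tilde f(b)}=\frac{\sqrt{K_{\rm sw}\,n/L}}{1-C_1\varepsilon}.
$$
Only $O(\varepsilon^{-3})$ coarse levels can be reached. The counting argument of Section 5 therefore gives the number of runs claimed in Proposition 5.

### A.2 THE CHARGE OF ONE RUN

Consider a run with idle magnitude $b$ and target $b'$. Let $a_t<b'$ be the active magnitude before one of its steps. For $\nu=\mu+y$ with $|y|\le\mu/2$, (14) bounds the charge of that step by a constant times
$$
(n-t)^{-1/2}e^{ca_t-\nu b+(n-t)\ell(\nu)}.
$$

Let $P_\nu$ have density $\cosh(\nu A_t)\cosh(\nu B_t)e^{-t\ell(\nu)}$ with respect to $Q$. Let $\tau$ be a stopping time, no later than the start of the run, at which $b$, $b'$ and $y$ are determined. Change measure to $P_\nu$ after $\tau$, and expand $\ell$ around $\mu$. Given $\mathcal F_\tau$, the run contributes to $W$ at most a constant times
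$$
\Theta_\tau(\mu)\,\Gamma\,\exp\Big\{(2\mu-y)(b'-b)-y\big[3b-\Sigma_\tau-u(n-\tau)\big]+\big(\tfrac{\sigma^2}2+O(|y|)\big)y^2(n-\tau)\Big\}, \tag{16}
$$
where
$$
\Gamma=\mathbb E_{P_\nu}\Big[\sum_{t\text{ in the run}}(n-t)^{-1/2}e^{-(c-\nu)(b'-a_t)}\ \Big|\ \mathcal F_\tau\Big].
$$

Under $P_\nu$, an active magnitude $a\ge1$ takes unit steps with mean $\tanh\nu\,\tanh(\nu a)\ge\tanh^2\nu$. From zero it moves up. The run therefore visits each magnitude $O(1)$ times in expectation. Since $c-\nu\ge\mu$, this gives $\Gamma=O(1)$.

### A.3 SUMMING THE CHARGES

**Outer runs.** If $b<b_-$ or $b\ge b_+$, both levels are deterministic and $|3b-un|\ge\varepsilon un-3$. Take $\tau=0$ and $y=\pm u\varepsilon$, with the sign of $3b-un$. The exponent in (16) is at most $-u^2\varepsilon^2n/2+O(\varepsilon^3n)+O(1)$. For small $\varepsilon$, these runs contribute $o(1)$.

**Inner runs after an atypical history.** Since $\ell''\le1$, every atypical history satisfies
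$$
\Theta_{\tau_*}(\mu)\le e^{-\varepsilon^2n/2}\big[\Theta_{\tau_*}(\mu+\varepsilon)+\Theta_{\tau_*}(\mu-\varepsilon)\big].
$$
Use (16) with $\tau=\tau_*$ and $y=0$, and then use (3). Each of the $O_\varepsilon(1)$ runs contributes at most $e^{-\varepsilon^2n/2+O(\varepsilon^3n)+O(1)}$. The total is again $o(1)$.

**Inner runs after a typical history.** Take $\tau=\tau_*$ and $y=9(b-b^*)/(\sigma^2n)=O(\varepsilon)$. The square bracket in (16) is $3(b-b^\circ)$. We also have $(b-b^*)(b-b^\circ)\ge(b-b^*)^2$ and $n-\tau=(1/3+O(\varepsilon))n$. For large $C_1$, the exponent is therefore at most
$$
L-\varepsilon\,\frac{27(b-b^*)^2}{2\sigma^2n}+O(1).
$$

For these runs, $\Gamma=O(n^{-1/2})$. Steps before $t_1=\lceil0.9n\rceil$ contribute this amount by the bound on visits. An inner run can contain a later step only if
$$
\Sigma_{t_1}\le2b_+=\Sigma_\tau+O(\varepsilon n).
$$
Under $P_\nu$, each increment of $\Sigma$ has conditional mean at least $\tanh^2\nu$, and $t_1-\tau\ge n/5$. For small $\varepsilon$, the Azuma–Hoeffding inequality bounds the conditional probability of this event by $e^{-\Omega(n)}$. The later steps thus add at most $ne^{-\Omega(n)}$ to $\Gamma$.

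The levels are distinct integers, so their Gaussian factors sum to $O_\varepsilon(\sqrt n)$. Finally, (3) bounds the $Q$-expectation of $\Theta_{\tau_*}(\mu)$, on the event that $b_-$ is reached, by $4$. The inner runs therefore contribute $O_\varepsilon(e^L)$, and (4) gives $W\le C_\varepsilon e^L$. This completes the proof of Proposition 5. □
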